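# Exact Almost Complete Rates for the Expected Shortfall Regression of Quasi-Associated Functional Data, Uniformly in the Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the double kernel estimator of the conditional expected shortfall at a fixed point of a Hilbert space. The observations are quasi-associated, with exponentially decaying covariances. Under conditions on the conditional hazard rate, the kernel, the bandwidths and the small ball probabilities, we find an asymptotic equivalent of the probability that the standardized stochastic error, maximized over an interval of risk levels, exceeds a threshold close to $\sqrt{2\log n}$. The levels may tend to zero. For exponential tails, it suffices that the expected number $N_n$ of local tail observations satisfies $N_n/\log^3n\to\infty$. For tails with a moment of order $r$, it suffices that $N_n\ge n^\xi$ with $\xi>2/(r-2)$. We deduce a necessary and sufficient series test for almost complete bounds. Two examples show that neither $\log^3 n$ nor the exponent $2/(r-2)$ can be lowered.

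**Keywords:** functional data; almost complete convergence; expected shortfall regression; quasi-association; Cramér-type moderate deviations; Rice formula

**MSC:** 62G05; 62G08; 62R10; 62M10; 60F10

## 1. Introduction

The risk of a financial position is commonly summarized by a high quantile of its loss, the Value at Risk (VaR), or by the mean loss beyond that quantile, the Expected Shortfall (ES). Only the second is coherent in the sense of Artzner et al. [1]. Kernel estimation of the ES goes back to Scaillet [2]. For finite-dimensional covariates and mixing data, Cai and Wang [3] and Kato [4] proved asymptotic normality, and Escanciano [5] obtained uniform rates in probability. El Methni et al. [6] studied risk levels tending to zero.

Functional covariates were introduced into this problem by Ferraty and Quintela-del-Río [7], under strong mixing. The work closest to ours is that of Ait-Hennani, Kaid, Laksaci and Rachdi [8]. For quasi-associated data, a fixed level $p$ and a response with an exponential moment, their Theorem 1 states the almost complete (a.co.) bound

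$$
\big|\widehat{CES}_p(x)-CES_p(x)\big|=O\Big(a_n^{\min(\beta_0,\beta_1)}+b_n^{\beta_2}+\sqrt{\frac{\log n}{n^{1-\xi}\phi_x(a_n)}}\Big). \tag{1}
$$

Here $a_n,b_n$ are the bandwidths, $\phi_x$ is the small ball probability, the $\beta_j$ are Hölder exponents, and $\xi>0$. More recently, Almanjahie et al. [9] gave a.co. rates for an expectile-based shortfall. Chaouch and Bouchentouf [10] proved asymptotic normality at extreme levels in a functional location–scale model.

These results are upper bounds or weak limits. Deciding which a.co. bounds actually hold requires the evaluation of probabilities of size about $1/n$ up to a constant factor. Deviation principles, such as those of [11,12], give only the logarithm of a probability. Finer results exist for a single sum of associated [13,14], locally dependent [15,16] or weakly dependent [17] variables. Our statistic is instead the supremum of a nonlinear process, built from a sparse triangular array whose terms can cluster. We know of no exact tail asymptotics for it, even for independent data.

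The aim of this paper is to obtain them. Under hypotheses (H1)–(H6) of Section 3, we prove the following.

- Theorem 1 gives the tail of the standardized stochastic error, at thresholds of order $\sqrt{\log n}$, with relative error tending to zero. The error is maximized over an interval of levels, which may reach into the extreme tail.
- Theorem 2 characterizes the a.co. bounds by a series test, provided the tails are light enough. The threshold $\sqrt{2\log n+d\log\log n}$ is valid exactly when $d>1$ for one level, $d>2$ for a fixed interval, and $d>4$ for a polynomial range of levels.
- Corollary 1 then removes the factor $n^{\xi/2}$ from (1) and reduces the bias to $a_n^{\min(\beta_0,2\beta_1)}+b_n^2$.
- Theorem 3 shows that our two sample size thresholds cannot be lowered.

Some of our hypotheses are weaker than those of [8], and some are additional. Section 3 compares them.

The proofs use several known ideas. Series tests for moderate deviations of independent sums go back to Davis [18]. Our limit is the Gaussian expression of Hotelling [19] and Rice [20], and the lower bound uses the double sum method [21,22]. We control exponential moments by Stein's method, as in [23,24], and characteristic functions by a differential equation, as in Tikhomirov [25]. The local limit step follows Breiman [26].

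Section 2 describes the data and the estimator. Section 3 contains the main results, Section 4 the two examples, and Section 5 our conclusions. The auxiliary results are proved in Appendix A.

## 2. Methodology

### 2.1. The Quasi-Associated Framework

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence distributed as $Z=(X,Y)$. It takes values in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Let $Z_i^k$ be the coordinates of $Z_i$ in an orthonormal basis, and put $\lambda_{i,j}=\sum_{k,l}|\mathrm{Cov}(Z_i^k,Z_j^l)|$.

We use quasi-association [27] only through the following inequality (see [28], Lemma 3.1). For disjoint finite sets $I,I'$ and bounded Lipschitz functions $f,g$,

$$
\big|\mathrm{Cov}\big(f(Z_i,i\in I),\,g(Z_j,j\in I')\big)\big|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in I'}\lambda_{i,j}. \tag{2}
$$

Lipschitz constants refer to the sum of the norms of the arguments. As in [8], we assume throughout that

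$$
\lambda_{i,j}\le Ce^{-a|i-j|}\qquad(i\ne j)\quad\text{for some }a>0. \tag{3}
$$

A sequence of inequalities holds *a.co.* if the probabilities of their failure are summable.

### 2.2. Model and Estimator

Let $\bar F^x$ and $f^x$ be the survival function and the density of $Y$ given $X=x$. Let $CVaR_p(x)$ be the conditional quantile of order $1-p$. The conditional expected shortfall is

$$
CES_p(x)=\frac1p\int_0^pCVaR_u(x)\,du=\min_v\Big\{v+\frac1p\,\mathbb E[(Y-v)_+\mid X=x]\Big\}. \tag{4}
$$

The second expression is due to Rockafellar and Uryasev [29]. Its minimizers are the quantiles of order $1-p$.

Fix $x\in\mathcal H$ and put $K_n(x')=K(\|x'-x\|/a_n)$. Let $U$ be a symmetric random variable on $[-1,1]$ with distribution function $H$, and set

$$
g_v(y)=\mathbb E(y+b_nU-v)_+,\qquad \bar H_v(y)=\mathbb P(y+b_nU>v).
$$

The estimator is

$$
\widehat{CES}_p(x)=\min_v\Big\{v+\frac{\widehat\Pi(v)}p\Big\},\qquad \widehat\Pi(v)=\frac{\sum_{i=1}^nK_n(X_i)g_v(Y_i)}{\sum_{i=1}^nK_n(X_i)}, \tag{5}
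$$

with the value $0$ when the denominator vanishes. This is the ES of the double kernel estimator of the conditional distribution, that is, the estimator studied in [8]. We also allow $b_n=0$.

To separate the stochastic error from the bias, define

$$
\Pi_n(v)=\frac{\mathbb E[K_n(X)g_v(Y)]}{\mathbb EK_n(X)},\qquad S_n(v)=\frac{\mathbb E[K_n(X)\bar H_v(Y)]}{\mathbb EK_n(X)},\qquad CES_{n,p}=\min_v\Big\{v+\frac{\Pi_n(v)}p\Big\}.
$$

Let $v_n(p)$ be the smallest minimizer. Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ under the law of $Z$. Put

$$
\psi_v(x',y)=K_n(x')\{g_v(y)-\Pi_n(v)\},\qquad \gamma_v=\frac{\psi_v}{\|\psi_v\|_2},\qquad \sigma_n(p)=\frac{\|\psi_{v_n(p)}\|_2}{\sqrt n\,p\,\mathbb EK_n(X)}.
$$

Let $\mathcal P_n=[p_n,p_n']\subset(0,1)$ be an interval of levels, possibly a single point, and let $\mathcal V_n=[v_n(p_n'),v_n(p_n)]$. We study

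$$
\mathcal E_n=\sup_{p\in\mathcal P_n}\frac{|\widehat{CES}_p(x)-CES_{n,p}|}{\sigma_n(p)}.
$$

Finally, let $L_n$ be the length of the curve $(\gamma_v)_{v\in\mathcal V_n}$ in $L^2$. Both $\sigma_n(p)$ and $L_n$ depend only on the law of one observation.

## 3. Main Results

The letters $c,C$ denote positive constants, $\mathcal N_x$ is a neighborhood of $x$, and $\bar\Phi=1-\Phi$ is the standard normal tail. Let $B_n$ be the closed ball with center $x$ and radius $a_n$. Put

$$
\phi_x(h)=\mathbb P(\|X-x\|\le h),\quad \phi_n=\phi_x(a_n),\quad q_n(y)=\mathbb P(X\in B_n,\,Y>y),\quad N_n=np_n\phi_n.
$$

We assume the following for all large $n$.

**(H1)** $\phi_n>0$, $a_n\to0$, $a_n\ge n^{-C}$, and $\phi_n\log^kn\to0$ for every $k$.

**(H2)** There are an interval $J=[y_0,y_1]$ or $J=[y_0,\infty)$ and a positive $\frac12$-Lipschitz function $\rho$ on $J$ such that
$$c\,\bar F^{x'}(y)\le\rho(y)f^{x'}(y)\le C\,\bar F^{x'}(y)\qquad(x'\in\mathcal N_x,\ y\in J).$$

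**(H3)** For some $\kappa\in(0,1]$ and all $y\in J\cup\{-\infty\}$,
$$\sup_{j\ne0}\mathbb P(X_0,X_j\in B_n,\ Y_0>y,\ Y_j>y)\le Cq_n(y)^{1+\kappa}.$$

**(H4)** $K$ is nonnegative, Lipschitz on $[0,1]$, and zero on $(1,\infty)$. Either $K(1)=0$, or $\phi_x$ is Hölder continuous on a neighborhood of $0$. Moreover, $\mathbb E[K_n(X)\mathbb 1_{Y>y}]\ge cq_n(y)$ for $y\in J\cup\{-\infty\}$.

**(H5)** $\mathcal V_n\subset J$, and $J_v:=[v-\rho(v),v+\rho(v)]\subset J$ for all $v\in\mathcal V_n$. Moreover, $b_n/\inf_{\mathcal V_n}\rho\to0$.

**(H6)** For $x'\in\mathcal N_x$ and $y\in J$,
$$\mathbb E\Big[\Psi\Big(\frac{Y-y}{\rho(y)}\Big)\mathbb 1_{Y>y}\,\Big|\,X=x'\Big]\le C\bar F^{x'}(y),$$
and one of the following cases holds.

- (a) $\Psi(u)=e^{cu}$ and $N_n/\log^3n\to\infty$. We set $\tau^*=\infty$.
- (b) $\Psi(u)=u^r$ with $r>2$, and $N_n\ge n^\xi$ with $\xi>0$. We set $\tau^*=\xi(r-2)$.
- (c) The conditions of (b) hold, $J$ is compact, and $\mathbb Ee^{|Y|}<\infty$. We set $\tau^*=\infty$.

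**Comments on the hypotheses.**

For a fixed level, one takes $J$ compact and $\rho$ constant. Then (H2) bounds the conditional density above and below near the quantile, and (H3) follows from hypothesis (H3) of [8]. The last part of (H4) is automatic when $K\ge c$ on $[0,1]$.

An unbounded $J$ allows $p_n\to0$. Consider a location–scale model whose location, scale and inverse scale are bounded near $x$. Then (H2) and the moment bound in (H6) hold with $\rho(y)$ proportional to $(1+|y|)^{-1}$ for normal noise, to $1$ for Laplace noise, and to $1+|y|$ for Student noise with more than $r$ degrees of freedom.

We drop several restrictions of [8]. There, $n\phi_n$ must grow polynomially, $a_nb_n$ must exceed a negative power of $\log n$, the response must have an exponential moment, and $\mathbb E(|Y_iY_j|\mid X_i,X_j)$ must be bounded.

On the other hand, four of our conditions are not stated in [8]. The first two are the lower density bound and the alternative in (H4). The proof in [8] needs conditions of this kind when it inverts the distribution function and when it uses $\mathrm{Lip}(K)$. The other two are the conditional moment bound in (H6) and the last part of (H1). Proposition 1 dispenses with these two at a logarithmic cost.

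**Theorem 1.** *Under (H1)–(H6), suppose that $t_n>0$ and $c\log n\le t_n^2\le\tau\log n$ for some $\tau<\tau^*$. Then*

$$
\mathbb P(\mathcal E_n>t_n)=(1+o(1))\Big\{2\bar\Phi(t_n)+\frac{L_n}{\pi}e^{-t_n^2/2}\Big\}. \tag{6}
$$

*Moreover, $L_n\asymp\log(p_n'/p_n)$, and $\sigma_n(p)\asymp\rho(v_n(p))/\sqrt{np\phi_n}$ uniformly on $\mathcal P_n$.*

**Theorem 2.** *Under (H1)–(H6) with $\tau^*>2$, for every sequence $t_n\ge c\sqrt{\log n}$,*

$$
\sum_n\mathbb P(\mathcal E_n>t_n)<\infty\iff\sum_n\Big(\frac1{t_n}+\log\frac{p_n'}{p_n}\Big)e^{-t_n^2/2}<\infty. \tag{7}
$$

*In particular, $\mathcal E_n\le\sqrt{2\log n+d\log\log n}$ a.co. if and only if*

- *$d>1$, when $p_n=p_n'$;*
- *$d>2$, when $\mathcal P_n$ is a fixed nondegenerate interval;*
- *$d>4$, when $\log(p_n'/p_n)\asymp\log n$.*

To include the bias, we use one of two regularity conditions, required for $x'\in\mathcal N_x$.

**(B1)** $\mathcal P_n=\{p\}$ is fixed, $\rho$ is constant, $J$ is compact with $v_0=CVaR_p(x)$ in its interior, $b_n\to0$, and
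$$|CES_p(x')-CES_p(x)|\le C\|x'-x\|^{\beta_0},\qquad|\bar F^{x'}(v_0)-\bar F^x(v_0)|\le C\|x'-x\|^{\beta_1}.$$

**(B2)** For all $u\in(0,1)$,
$$|CVaR_u(x')-CVaR_u(x)|\le C\|x'-x\|^\beta(1+|CVaR_u(x)|).$$

All exponents are positive. The Hölder conditions in (B1) are also assumed in [8].

**Corollary 1.** *Assume (H1)–(H4) and (H6), with $\tau^*>2$.*

*(i) Under (B1), we have $\sigma_n(p)\asymp(n\phi_n)^{-1/2}$ and, for every $d>1$,*
$$
|\widehat{CES}_p(x)-CES_p(x)|\le C\big(a_n^{\min(\beta_0,2\beta_1)}+b_n^2\big)+\sigma_n(p)\sqrt{2\log n+d\log\log n}\quad a.co.
$$

*(ii) Under (H5) and (B2), for every $d>4$, the following holds a.co., simultaneously for all $p\in\mathcal P_n$:*
$$
|\widehat{CES}_p(x)-CES_p(x)|\le Ca_n^\beta(1+|CES_p(x)|)+\frac{Cb_n^2}{\rho(v_n(p))}+\sigma_n(p)\sqrt{2\log n+d\log\log n}.
$$

**Proposition 1.** *Assume only (2), (3), (H2), (H4), (B1), $\mathbb Ee^{|Y|}<\infty$, $n^{-C}\le a_n\to0$, and $n\phi_n\ge n^\xi$ for some $\xi>0$. Then*
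$$
|\widehat{CES}_p(x)-CES_p(x)|=O\Big(a_n^{\min(\beta_0,2\beta_1)}+b_n^2+\frac{\log^{5/2}n}{\sqrt{n\phi_n}}\Big)\quad a.co.
$$

**Proof of Theorem 1.** Write $\ell=\log n$. For a given $v\in\mathcal V_n$, we abbreviate
$$p=S_n(v),\qquad\rho=\rho(v),\qquad q=p\phi_n.$$

We first truncate the response. Let $\omega=\min\{\ell,(N_n/\ell^3)^{1/5}\}$, so that $\omega\to\infty$. Put $R_v=\omega\ell$ in case (a), and $R_v=\sqrt{nq}/\ell^4$ in cases (b) and (c). Define
$$
y^*=\min_{v\in\mathcal V_n}\{v+\rho(v)R_v\},\qquad Z_i^*=(X_i,Y_i\wedge y^*),\qquad \mathbb G(h)=\frac1{\sqrt n}\sum_{i=1}^n\{h(Z_i^*)-\mathbb Eh(Z_i^*)\}.
$$

The derivative of $\psi_w$ with respect to $w$ is
$$\psi_w'(x',y)=-K_n(x')\{\bar H_w(y)-S_n(w)\}.$$
Let $\mathcal G_n$ consist of the centered functions
$$
\frac{\psi_w}{\rho\sqrt q},\quad\frac{\psi_w'}{\sqrt q}\qquad(v\in\mathcal V_n,\ |w-v|\le\rho/2),\qquad\text{and}\qquad\frac{K_n-\mathbb EK_n(X)}{\sqrt{\phi_n}}.
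$$
A *bounded combination* is a linear combination of boundedly many elements of $\mathcal G_n$ with bounded coefficients.

Choose $\tau<\tau'<\tau^*$. By Lemma 3 below, there is a sequence $\delta_n=o(1/t_n)$ such that, up to an error $O(n^{-\tau'/2})$, the probability $\mathbb P(\mathcal E_n>t_n)$ lies between
$$
\mathbb P\Big(\sup_{\mathcal V_n}|\mathbb G(\gamma_v)|>t_n+\delta_n\Big)\quad\text{and}\quad\mathbb P\Big(\sup_{\mathcal V_n}|\mathbb G(\gamma_v)|>t_n-\delta_n\Big).
$$
The error is $o(\bar\Phi(t_n))$. By Lemma 4, both probabilities are equivalent to the right side of (6). The orders of $L_n$ and $\sigma_n(p)$ follow from Lemma 1. □

The following lemmas are proved in Appendix A. Lemmas 1–4 assume (H1)–(H6).

**Lemma 1.** *We have $\mathbb EK_n(X)\asymp\phi_n$, $\|\psi_v\|_2\asymp\rho\sqrt q$ and $L_n\asymp\log(p_n'/p_n)=O(\ell)$. Let $\gamma(s)$, $0\le s\le L_n$, be the curve $(\gamma_v)$ parametrized by arc length, with unit tangent $\dot\gamma(s)$. Then:*

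*(i) $\gamma(s)$ and $\dot\gamma(s)$ are orthonormal bounded combinations;*

*(ii) $\|\dot\gamma(s)-\dot\gamma(s')\|_2\le C|s-s'|^{1/2}$;*

*(iii) for each $\delta>0$ there is $c_\delta>0$ such that, for large $n$, $|\langle\gamma(s),\gamma(s')\rangle|\le1-c_\delta$ whenever $|s-s'|\ge\delta$.*

**Lemma 2.** *Let $h,\tilde h$ be bounded combinations and let $t\asymp\sqrt\ell$.*

*(i) If $\|h\|_2\le\bar\sigma$ for a constant $\bar\sigma>0$, then $\mathbb P(\mathbb G(h)>t)\le(1+o(1))e^{-t^2/(2\bar\sigma^2)}$.*

*(ii) If $\|h\|_2=1$, then $\mathbb P(\mathbb G(h)>t)\sim\bar\Phi(t)$.*

*(iii) Suppose that $\|h\|_2=1$, $t\langle h,\tilde h\rangle\to\mu$ and $\|\tilde h\|_2\to\varsigma\ge0$. Then the law of $\mathbb G(\tilde h)$ given $\mathbb G(h)>t$ converges to $N(\mu,\varsigma^2)$, together with the mean of the positive part.*

*(iv) The number $\epsilon_n=nq_n(y^*)$ is $O(n^{-\tau/2})$ for every $\tau<\tau^*$. Outside an event of probability at most $\epsilon_n$, we have $\mathbb G(h)=n^{-1/2}\sum_ih(Z_i)+O(\sqrt{\epsilon_n})$ uniformly in $h\in\mathcal G_n$.*

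**Lemma 3.** *For every $\tau<\tau^*$, outside an event of probability $O(n^{-\tau/2})$,*
$$\mathcal E_n=(1+o(1/\ell))\sup_{v\in\mathcal V_n}|\mathbb G(\gamma_v)|+o(\ell^{-1/2}),$$
*where the $o$ terms have deterministic bounds.*

**Lemma 4.** *If $t\asymp\sqrt\ell$, then*
$$\mathbb P\Big(\sup_{v\in\mathcal V_n}|\mathbb G(\gamma_v)|>t\Big)\sim2\bar\Phi(t)\Big(1+\frac{L_nt}{\sqrt{2\pi}}\Big).$$

**Lemma 5.** *Assume (H2), (H4), $\phi_n>0$ and $a_n\to0$.*

*(i) Under (B1), hypothesis (H5) holds once the constant $\rho$ is taken small enough, and*
$$|CES_{n,p}-CES_p(x)|\le C\big(a_n^{\min(\beta_0,2\beta_1)}+b_n^2\big).$$

*(ii) Under (H5) and (B2), uniformly on $\mathcal P_n$,*
$$|CES_{n,p}-CES_p(x)|\le Ca_n^\beta(1+|CES_p(x)|)+Cb_n^2/\rho(v_n(p)).$$

**Proof of Theorem 2 and Corollary 1.** Fix $2<\tau<\tau^*$. By (6) and monotonicity in $t_n$, the indices with $t_n^2>\tau\log n$ contribute finite sums to both series in (7). On the remaining indices, (6) shows that the terms of the two series have the same order. This proves (7).

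For $t_n^2=2\log n+d\log\log n$, the terms have order $n^{-1}(\log n)^{\alpha-d/2}$, with $\alpha=-\frac12,0,1$ in the three cases. This gives the three thresholds.

The corollary follows from (7), the bound $L_n=O(\ell)$ and Lemma 5. In part (i), decreasing $\rho$ changes only the constants in (H2) and (H6). □

## 4. Two Examples

In this section $\mathcal H=\mathbb R$, $x=0$, $K=\mathbb 1_{[0,1]}$, $b_n=0$, and $\mathcal P_n=\{p\}$ is fixed.

**Theorem 3.** *(i) Let $\log^2n\le na_n\le C\log^3n$. For every $A>0$ there is a process with $\phi_n\sim a_n$, satisfying (2), (3), (H1)–(H5) and the moment bound of (H6)(a), such that*

$$\sum_n\mathbb P\big(\mathcal E_n>A\sqrt{\log n}\big)=\infty. \tag{8}$$

*If $na_n=o(\log^3n)$, one process works for all $A$.*

*(ii) Let $r>2$ and $\xi\in(0,1)$ satisfy $\xi(r-2)<2$. There are an independent sequence and bandwidths satisfying (H1)–(H5) and (H6)(b) for which (8) holds for all $A$.*

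**Proof.** Put $N=na_n$, and let $e_p$ be the ES of the unconditional law of $Y$. By (4), the ES is monotone for the stochastic order and concave under mixtures. The ES of two distribution functions $F,G$ differ by at most $p^{-1}\int|F-G|$.

*(i) The process.* We use a minimum autoregression, a standard model for clustered extremes. Fix $\varrho\in(0,1)$ and take three independent i.i.d. sequences:

- $\alpha_i$ uniform on $(0,1)$;
- $E_i$ exponential with rate $2$;
- $\nu_i$ with $\mathbb P(\nu_i>h)=\exp\{-(1-\varrho^{3/2})h^{3/2}\}$ for $h\ge0$.

Set
$$
Q_i=\inf_{j\ge0}\varrho^{-j}\nu_{i-j},\qquad X_i=-\min(\alpha_i,Q_i),\qquad Y_i=E_i+\tfrac14\log_+(1/Q_i).
$$
Then $\mathbb P(Q_i>h)=e^{-h^{3/2}}$. In particular, the law of $Z$ does not depend on $\varrho$.

All coordinates are nondecreasing functions of the independent variables $-\alpha_j,-\nu_j,E_j$. They are therefore associated [30], and square integrable associated variables satisfy (2) (see [27]).

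For $k\ge1$, the infimum defining $Q_k$ is attained at some $j<k$, except with probability $\varrho^{3k/2}$. Outside that exceptional event, $Z_k$ equals a vector independent of $Z_0$. Fourth moments are bounded, so Hölder's inequality gives (3).

We have $\phi_x(h)=1-(1-h)e^{-h^{3/2}}\sim h$ and $\mathbb P(|X_0|,|X_j|\le h)\le h^2+2h^{3/2}$. Given $|X_0|=h$, the variable $Q_0$ equals $h$ with probability at most $\frac32\sqrt h$. Otherwise it has the law of $Q_0$ given $Q_0>h$.

It follows that, for small $h$, the conditional density of $Y$ lies between $ce^{-2y}$ and $2$ on $(0,\infty)$, and $\mathbb E[e^Y\mid X]\le C$. Also, the conditional law of $Y$ is within $C\sqrt h$ of the unconditional law in total variation. These facts give all the stated hypotheses, with a compact $J\subset(0,\infty)$. They also give $CES_{n,p}=e_p+O(a_n^{1/4})$ and $\sigma_n(p)\le C_0/\sqrt N$, with $C_0$ independent of $\varrho$.

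*A typical event.* Let $\Omega$ be the event on which:

- $Q_j>a_n$ for all $1\le j\le n$;
- the set $\{1\le j\le n:\alpha_j\le a_n\}$ has between $N/2$ and $2N$ elements, no two of them within distance $\ell^2$;
- $|\widehat{CES}_p(0)-e_p|\le\sqrt{\ell/N}$.

The first two requirements hold with probability tending to one, because $na_n^{3/2}\to0$, $N\to\infty$ and $n\ell^2a_n^2\to0$. For the third, note that
$$|\mathrm{Cov}(\mathbb 1_{Y_0>y},\mathbb 1_{Y_k>y})|\le C\min(e^{-y},\varrho^{3k/2}).$$
Hence $\sum_{j\le n}\mathbb 1_{\alpha_j\le a_n}\{\mathbb 1_{Y_j>y}-\mathbb P(Y>y)\}$ has variance at most $CNe^{-y/2}$. Integrating the square root of this bound over $y>0$ shows that the estimation error is $O_{\mathbb P}(N^{-1/2})$. Thus $\mathbb P(\Omega)\to1$.

*One cluster.* For $1\le i\le n/2$, let $\Omega^{(i)}$ be the event $\Omega$ for the process in which $\nu_i$ is replaced by an independent copy. The events $A_i=\Omega^{(i)}\cap\{\nu_i\le n^{-5/4}\}$ are disjoint, since $\nu_j>a_n$ on $\Omega^{(i)}$ for all $j\ne i$ in $\{1,\dots,n\}$. Their union has probability at least $cn^{-7/8}$.

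On $A_i$, restore the original value of $\nu_i$. No response decreases, and no observation leaves the ball $B_n$. At least $\ell/(5\log(1/\varrho))$ observations enter the ball. Every entering observation has response at least $\frac14\log(1/a_n)\ge\ell/5$. Their share of the kernel weights is at least $\ell/(15N\log(1/\varrho))$. Monotonicity and concavity give
$$
\widehat{CES}_p(0)-CES_{n,p}\ge\sqrt{\frac\ell N}\,\Big\{\frac{(\ell^3/N)^{1/2}}{90\log(1/\varrho)}-2\Big\}.
$$
The expression in braces exceeds $AC_0$ if $\varrho$ is close enough to $1$. If $N=o(\ell^3)$, it tends to infinity for any $\varrho$. Since $\sum n^{-7/8}=\infty$, part (i) follows.

*(ii)* Choose $r'>r$ with $\xi(r'-2)<2$. Take i.i.d. pairs with $X$ uniform on $(0,1)$ and $Y$ independent of $X$, where $\mathbb P(Y>y)=y^{-r'}$ for $y\ge1$. Let $a_n=n^{\xi-1}/p$. The hypotheses hold with a compact $J$, and $CES_{n,p}=e_p$.

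Let $\Omega^{(i)}$ be the following event concerning the observations $j\ne i$ that fall in $B_n$. Their number is between $N/2$ and $2N$, their responses are at most $\ell\sqrt N$, and their empirical ES is within $\sqrt{\ell/N}$ of $e_p$. Since $r'>2$, the same variance argument gives $\mathbb P(\Omega^{(i)})\to1$.

The events $\Omega^{(i)}\cap\{X_i\le a_n,\ Y_i>\ell\sqrt N\}$ are disjoint. Their total probability is at least $cN^{1-r'/2}\ell^{-r'}$, which is not summable. On each of them, concavity gives $\mathcal E_n\ge c\ell$. □

## 5. Conclusions

Under (H1)–(H6), in the range of Theorem 1, the maximal stochastic error of the double kernel estimator has asymptotically the same tail as for independent observations. The interval of risk levels enters only through the length $L_n$. When $\tau^*>2$, this determines the a.co. bounds, including the leading constant and the $\log\log n$ correction. With $O(\log^3n)$ local tail observations, a single cluster can invalidate these bounds. We have not treated estimated standard errors, data-driven bandwidths, or uniformity in $x$.

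## Appendix A

Throughout, $n$ is large. A statement proved for every sequence of parameters holds uniformly in those parameters, and we use this without comment. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Let $m=m_n$ be an integer with $m/\ell\to\infty$ and $m\le2\ell^2$.

Call a sequence of functions $u=u_n$ on $\mathcal H\times\mathbb R$ *tame* if $\|u\|_\infty\le n^C$ and, for every $A$, there are functions $\tilde u$ with
$$\mathrm{Lip}(\tilde u)\le n^{C_A},\qquad\mathbb E|u(Z)-\tilde u(Z)|\le n^{-A}.$$
We may clip $\tilde u$ to $[\inf u,\sup u]$. Sums and products of tame functions are tame.

**Decoupling.** Let $I_1,I_2\subset[-n,2n]$ be at distance at least $m$. For $j=1,2$, let $F_j$ be a function of the values of boundedly many tame functions at $Z_i$, $i\in I_j$. If $F_1,F_2$ have supremum norms and Lipschitz constants at most $n^C$, then

$$\mathrm{Cov}(F_1,F_2)\text{ is negligible.} \tag{A1}$$

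To see this, replace each $u$ by $\tilde u$ with $A$ large, and apply (2) and (3). The factor $e^{-am}$ is negligible, and all other factors are polynomial in $n$.

Call a tame function $\eta\ge0$ an *envelope* if, with $\eta_i=\eta(Z_i)$ and $T=\eta_1+\dots+\eta_m$,

$$
\mathbb E\eta_0\le\frac C{\sqrt n},\qquad m\|\eta\|_\infty=o(\sqrt\ell),\qquad\frac nm\mathbb ET^2\le C,\qquad\frac nm\mathbb E\big[T^3e^{D\sqrt\ell\,T}\big]=o(\ell^{-3/2})\ \text{ for all }D. \tag{A2}
$$

By convexity, sums and constant multiples of envelopes are envelopes. For the same reason, $T$ may be replaced in (A2) by a sum over any fixed multiple of $m$ consecutive indices.

Put $T_{i,k}=\sum_{|j-i|\le km}\eta_j$ and $\Lambda=D\sqrt\ell$. Using stationarity and averaging over $m$ consecutive values of $i$, we obtain, for fixed $k$ and $D$,

$$
e^{\Lambda T_{i,k}}\le n^{o(1)},\qquad\mathbb E[\eta_iT_{i,k}]\le\frac Cn,\qquad\mathbb E\big[\eta_iT_{i,k}^2e^{\Lambda T_{i,k}}\big]=o\Big(\frac{\ell^{-3/2}}n\Big). \tag{A3}
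$$

A sum $\sum_{i=1}^n\Delta_i$, with $\Delta_i=\Delta(Z_i)$, is *admissible* if $\Delta$ is tame, centered and dominated in absolute value by an envelope. By (A1) and (A3),

$$\sum_{j=1}^n|\mathrm{Cov}(\Delta_i,\Delta_j)|\le C/n. \tag{A4}$$

We first prove two results on admissible sums.

**Lemma A1.** *Let $\Delta$ be $\mathbb R^2$-valued, with both components giving admissible sums. For $I\subset\{1,\dots,n\}$, let $W_I=\sum_{i\in I}\Delta_i$, with covariance matrix $\Sigma_I$. Let $f:\mathbb R^2\to\mathbb C$ be of class $\mathcal C^2$. Suppose that its derivatives of order $j=0,1,2$ are bounded by $C\Lambda^j\bar f$, where $0<\bar f\le n^C$ and $\log\bar f$ is $\Lambda$-Lipschitz. Then, uniformly in $I$, $f$ and $\bar f$,*
$$
\big|\mathbb E[W_If(W_I)]-\Sigma_I\,\mathbb E\nabla f(W_I)\big|\le o(\ell^{-1/2})\,G_I+n^{-1}.
$$
*Here $G_I$ is the maximum of $\mathbb E\bar f(W_{I'})$ over all $I'\subset I$ with $|I\setminus I'|\le\sqrt n$.*

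**Proof.** Let $\eta$ be an envelope with $|\Delta|\le\eta$. Put
$$W_{i,l}=\sum_{j\in I,\,|j-i|>lm}\Delta_j,\qquad\Gamma_i=W_I-W_{i,1}.$$
By (A1), the following three quantities are negligible:
$$
\mathbb E[\Delta_if(W_{i,1})],\qquad\mathbb E[\Delta_i\Gamma_i^\top\nabla f(W_{i,2})]-\mathbb E[\Delta_i\Gamma_i^\top]\,\mathbb E\nabla f(W_{i,2}),\qquad\Sigma_I-\sum_{i\in I}\mathbb E[\Delta_i\Gamma_i^\top].
$$
Taylor's formula gives
$$
|f(W_I)-f(W_{i,1})-\Gamma_i^\top\nabla f(W_{i,2})|\le C\Lambda^2T_{i,2}^2e^{\Lambda T_{i,2}}\bar f(W_{i,2}),
$$
$$
|\nabla f(W_I)-\nabla f(W_{i,2})|\le C\Lambda^2T_{i,2}e^{\Lambda T_{i,2}}\bar f(W_{i,2}).
$$
Since $\mathbb E|\Delta_i||\Gamma_i|\le C/n$, the quantity to be bounded is, up to a negligible term, at most

$$
C\Lambda^2\sum_{i\in I}\mathbb E\big[\Theta_i\,\bar f(W_{i,2})\big],\qquad\Theta_i=\big(\eta_iT_{i,2}^2+T_{i,2}/n\big)e^{\Lambda T_{i,2}}. \tag{A5}
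$$

The two factors in this expectation involve adjacent indices, and $\Lambda T_{i,k}$ need not be bounded. We separate them by finding an annulus of indices that contributes little.

Fix an integer $k$ and put $d_l=\Lambda(T_{i,l+1}-T_{i,l})$ for $2\le l\le k$. If $d_l\le1$, then $\bar f(W_{i,2})\le e^{1+\Lambda T_{i,l}}\bar f(W_{i,l+1})$. Therefore
$$
\bar f(W_{i,2})\le\sum_{l=2}^ke^{1+\Lambda T_{i,l}}\bar f(W_{i,l+1})+n^C\prod_{2\le l\le k,\ l\text{ even}}\min(1,d_l).
$$
After multiplication by $\Theta_i$, the expectation of each term of the sum factorizes by (A1), up to a negligible error.

The factors of the product involve mutually separated sets of indices, and $\mathbb Ed_l\le n^{-1/3}$. By (A1), the product has expectation $O(n^{-\lfloor k/2\rfloor/3})$. Since $\Theta_i\le n^{o(1)}$, a large fixed $k$ gives
$$\mathbb E[\Theta_i\bar f(W_{i,2})]\le C\,\mathbb E[\Theta_ie^{\Lambda T_{i,k}}]\,G_I+n^{-3}.$$
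By (A3) and the bound $\mathbb ET_{i,2}\le Cm/\sqrt n$, the expectation on the right is $o(\ell^{-3/2}/n)$. Substitution into (A5) proves the lemma. □

**Lemma A2.** *Let $W,V$ be real admissible sums and let $t\asymp\sqrt\ell$.*

*(i) If $\mathrm{Var}\,W\le\bar\sigma^2+o(1/\ell)$ for a constant $\bar\sigma>0$, then $\mathbb P(W>t)\le(1+o(1))e^{-t^2/(2\bar\sigma^2)}$.*

*(ii) If $\mathrm{Var}\,W=1+o(1/\ell)$, then $\mathbb P(W>t)\sim\bar\Phi(t)$.*

*(iii) In the setting of (ii), suppose that $t\,\mathrm{Cov}(W,V)\to\mu$ and $\mathrm{Var}\,V\to\varsigma^2$. Then the law of $V$ given $W>t$ converges to $N(\mu,\varsigma^2)$, together with the mean of the positive part.*

**Proof.** *Step 1: the upper bound.* Let $u_0=D_0\sqrt\ell>t$. Take a $\mathcal C^2$ function $\chi$ with $0\le\chi'\le1$ and $|\chi''|\le C$, such that $\chi(w)=w$ for $w\le u_0$ and $\chi$ is constant for $w\ge u_0+1$. Put
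$$
M_I(\theta)=\mathbb Ee^{\theta\chi(W_I)},\qquad\sigma_I^2=\mathrm{Var}\,W_I,\qquad M^*=\max_I\sup_{0\le\theta\le\Lambda}M_I(\theta)e^{-\theta^2\sigma_I^2/2}.
$$
By (A4), deleting at most $\sqrt n$ indices changes $\sigma_I^2$ by $O(n^{-1/2})$. Apply Lemma A1 with $f=\bar f=e^{\theta\chi}$, and use $\chi(w)\le w$. This gives
$$
M_I'(\theta)\le\mathbb E[W_Ie^{\theta\chi(W_I)}]\le\theta\sigma_I^2M_I(\theta)+o(\ell^{-1/2})M^*e^{\theta^2\sigma_I^2/2}+n^{-1}.
$$
Integration yields $M^*\le1+o(1)M^*+o(1)$, so $M^*\le1+o(1)$. The constants $D$ and $D_0$ are arbitrary. Markov's inequality with $\theta=t/\bar\sigma^2$ therefore proves (i).

*Step 2: exponential tilting.* We prove (ii) and (iii) together, taking $V=0$ for (ii). By (i), we may choose $D_0$ so large that

$$e^{t(u_0+1)}\,\mathbb P(W>u_0)\le n^{-3}. \tag{A6}$$

Since $|W|\le n$, we can then replace $\chi(W)$ by $W$ and $\chi'(W)$ by $1$, outside the exponent, at a cost $O(1/n)$. For the full index set and $0\le\theta\le t$, the computation of Step 1 becomes
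$$M'(\theta)=\theta\sigma^2M(\theta)+o(\ell^{-1/2})e^{\theta^2\sigma^2/2},\qquad\sigma^2=\mathrm{Var}\,W.$$
Hence $M(t)\sim e^{t^2/2}$.

Let $\mathbb Q$ be the probability with density $e^{t\chi(W)}/M(t)$, and put $\Xi(z)=\mathbb E_{\mathbb Q}e^{iz\cdot(W-t,V)}$. Let $\Sigma$ be the covariance matrix of $(W,V)$. Apply Lemma A1 to $f(w,v)=e^{t\chi(w)+iz\cdot(w-t,v)}$, with $\bar f=e^{t\chi(w)}$. Uniformly for $|z|\le Dt$, we obtain
$$
\nabla\Xi(z)=(i\mathbf m-\Sigma z)\Xi(z)+o(1/t),\qquad\mathbf m=t\big(\sigma^2-1,\ \mathrm{Cov}(W,V)\big)\to(0,\mu).
$$
Solving this equation along the segment from $0$ to $z$ gives
$$
\big|\Xi(z)-e^{i\mathbf m\cdot z-z^\top\Sigma z/2}\big|\le o(1/t)\,|z|\int_0^1e^{-(1-u^2)z^\top\Sigma z/2}du\le o(1/t)\,|z|\min\Big(1,\frac2{z^\top\Sigma z}\Big).
$$
For fixed $z_2$ we have $z^\top\Sigma z\ge z_1^2/2-C$. The error is therefore $o(1/t)$, uniformly for $z_1=O(t)$.

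*Step 3: a local limit.* Let $\varphi(y)=\int\hat\varphi(u)e^{iuy}du$ be integrable, with $\hat\varphi$ continuous and compactly supported. By Step 2 and dominated convergence,
$$
t\,\mathbb E_{\mathbb Q}\big[\varphi(t(W-t))e^{iz_2V}\big]=\int\hat\varphi(z_1/t)\,\Xi(z)\,dz_1\longrightarrow\frac{e^{i\mu z_2-\varsigma^2z_2^2/2}}{\sqrt{2\pi}}\int\varphi.
$$
Apply this to $\varphi(y)=\varphi_0(y)e^{iuy}$, $u\in\mathbb R$, where
$$\varphi_0(y)=\frac{\sin^2y}{y^2}+\frac{\cos^2y}{(y+\pi/2)^2}\ge\frac c{1+y^2}.$$
Lévy's continuity theorem gives the weak convergence of finite measures
$$\sqrt{2\pi}\,t\,\varphi_0(y)\,\mathbb Q\big(t(W-t)\in dy,\ V\in dv\big)\ \Longrightarrow\ \varphi_0(y)\,dy\otimes N(\mu,\varsigma^2)(dv).$$

Let $h$ be bounded and continuous. The function $\mathbb 1_{y>0}e^{-y}h(v)/\varphi_0(y)$ is bounded, and it is continuous almost everywhere for the limit. Integrate it, and undo the tilting using (A6) and $M(t)\sim e^{t^2/2}$. We find
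$$\mathbb E[h(V)\mathbb 1_{W>t}]=\frac{e^{-t^2/2}}{\sqrt{2\pi}\,t}\Big\{\int h\,dN(\mu,\varsigma^2)+o(1)\Big\}.$$
This proves (ii) and the weak convergence in (iii).

*Step 4: uniform integrability.* The sum $W+V/t$ is admissible, with variance $1+O(t^{-2})$. Apply (ii) to its standardized version. For $0\le y\le t^2$,
$$\mathbb P(W>t,\ V>y)\le\mathbb P(W+V/t>t+y/t)\le Ce^{-y}\bar\Phi(t).$$
Moreover, $|V|\le n$, and $\mathbb P(V>t^2)$ is negligible by (i). Thus $V_+$ is uniformly integrable given $W>t$. □

**Proof of Lemma 1.** *Local estimates.* Fix $v\in\mathcal V_n$. On $J_v$ we have $\rho(y)\asymp\rho$. Integrating (H2) over $B_n$ gives $-q_n'\asymp q_n/\rho$ there, so $q_n(y)\asymp q_n(v)$.

By (H4) and the Cauchy–Schwarz inequality, $\mathbb E[K_n^j(X)\mathbb 1_{Y>y}]\asymp q_n(y)$ for $j=1,2$, and $\mathbb EK_n(X)\asymp\phi_n$. Since $b_n\le\rho/4$, it follows that $q_n(v)\asymp q$. Using (H2) again, we obtain

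$$
q_n(y)\asymp q,\qquad\mathbb E[K_n^j(X)f^X(y)]\asymp q/\rho\qquad(y\in J_v,\ j=1,2), \tag{A7}
$$

$$
S_n(w)\asymp p,\qquad-S_n'(w)\asymp p/\rho\ \text{ a.e.}\qquad(|w-v|\le\rho/2). \tag{A8}
$$

In particular, $S_n$ maps $\mathcal V_n$ bijectively onto $\mathcal P_n$, with inverse $v_n$. Estimates (A7) and (A8) do not use (H3), (H6) or the last part of (H1).

Define
$$\zeta(x',y)=K_n(x')\Big\{p+\mathbb 1_{y>v-\rho}\Big(1+\frac{(y-v)_+}\rho\Big)\Big\},$$
and set $r=3$ in case (a). Hypothesis (H6) at the point $v-\rho$, together with (A7), gives $\Pi_n(w)\le Cp\rho$ and

$$
|\psi_w|/\rho+|\psi_w'|\le C\zeta\quad(|w-v|\le\rho/2),\qquad\mathbb E\zeta(Z)^k\le Cq\quad(1\le k\le r). \tag{A9}
$$

We have $\psi_w-\psi_v=\int_v^w\psi_u'\,du$ pointwise. The difference $\bar H_w-\bar H_v$ has constant sign and modulus at most $1$. Hence (A8) and (A9) give, for $|w-v|\le\rho/2$,

$$
\frac{\|\psi_w-\psi_v\|_2}{\rho\sqrt q}\le C\frac{|w-v|}\rho,\qquad\frac{\|\psi_w'-\psi_v'\|_2^2}q\le C\frac{|w-v|}\rho. \tag{A10}
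$$

Thus $w\mapsto\psi_w$ is of class $\mathcal C^1$ in $L^2$.

*Nondegeneracy.* Write $y=v+\rho u$. For $|u|\ge\frac12$ we have $g_v(y)=\rho u_+$ and $\bar H_v(y)=\mathbb 1_{u>0}$. By (A7), for real $c_1,c_2$,
$$
\|c_1\psi_v/\rho-c_2\psi_v'\|_2^2\ge cq\,\inf_{c_0}\int_{1/2\le|u|\le1}(c_1u_++c_2\mathbb 1_{u>0}-c_0)^2du\ge cq\,(c_1^2+c_2^2).
$$
With (A9), this shows that the Gram matrix of $\psi_v/(\rho\sqrt q)$ and $\psi_v'/\sqrt q$ has eigenvalues bounded above and away from zero.

The pair $(\gamma,\dot\gamma)$ is the Gram–Schmidt orthonormalization of these two functions. We take this as the definition of $\dot\gamma$ when $L_n=0$. This proves (i) and $\|\psi_v\|_2\asymp\rho\sqrt q$.

The speed of the curve is
$$\mathrm{dist}(\psi_v',\mathbb R\psi_v)/\|\psi_v\|_2\asymp1/\rho\asymp-S_n'(v)/S_n(v).$$
Integration gives $L_n\asymp\log(p_n'/p_n)$, which is $O(\ell)$ because $p_n\ge1/n$. Orthonormalization is Lipschitz on uniformly nondegenerate pairs, so (A10) gives (ii).

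*Separation.* Let $v<w$ be at arc distance at least $\delta$. Then $w\ge v+\varepsilon\rho$ for some $\varepsilon\in(0,\frac12]$ depending only on $\delta$. For large $n$, $b_n\le\varepsilon\rho/4$.

On the two ranges $u\in[-1,-\frac12]$ and $u\in[\varepsilon/2,3\varepsilon/4]$, the function $g_w$ vanishes. The function $g_v/\rho$ is zero on the first and at least $\varepsilon/2$ on the second. By (A7), $\mathrm{dist}(\psi_v,\mathbb R\psi_w)\ge c(\delta)\rho\sqrt q$. This proves (iii). □

**Proof of Lemma 2.** *Truncation.* Apply Markov's inequality at the point $v$ that defines $y^*$. In cases (a), (b) and (c) respectively, $\epsilon_n$ is at most
$$Cne^{-c\omega\ell},\qquad CN_n^{1-r/2}\ell^{4r},\qquad Cn\exp(-cn^{\xi/3}).$$
This proves the first claim of (iv). It also shows that $y^*>v+\rho(v)$ on $\mathcal V_n$, since $nq_n(v+\rho)\asymp nq\to\infty$.

For the last function of $\mathcal G_n$, we use the conventions $\zeta=K_n$, $q=\phi_n$ and $R_v=1$. For every $h\in\mathcal G_n$,
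$$|h(Z)-h(Z^*)|\le Cq^{-1/2}\zeta(Z)\,\mathbb 1_{X\in B_n,\,Y>y^*}.$$
By (A9), Hölder's inequality and $nq\ge1$,

$$
\sqrt n\,|\mathbb Eh(Z^*)|\le C\sqrt{\epsilon_n},\qquad\mathbb E|h(Z)-h(Z^*)|^2\le C\epsilon_n^{1-2/r}. \tag{A11}
$$

Thus the second claim of (iv) holds on the event that no $i\le n$ has $X_i\in B_n$ and $Y_i>y^*$.

*Tameness.* By (H2), $|(\log\rho)'|\le1/(2\rho)\le-C(\log q_n)'$ almost everywhere on $[y_0,v]$. Since $q_n(v)\ge1/n$, this gives $\rho(v)\ge n^{-C}$.

If $K(1)=0$, then $K_n$ is $C/a_n$-Lipschitz. Otherwise, interpolate its jump linearly over the radii in $[a_n,a_n+n^{-C_A}]$, and use the Hölder continuity of $\phi_x$. In both cases $K_n$ is tame.

For $y\in[v-\rho,v+3\rho/4]$, the function $K_n(X)\mathbb 1_{Y>y}$ is tame. Indeed, we may interpolate the indicator over $[y,y+\rho n^{-A-1}]$ and use (A7). Averaging over $U$ shows that $K_n(X)\bar H_w(Y)$ is tame.

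Finally, $g_w(Y\wedge y^*)/\rho$ and $(Y\wedge y^*-v)_+/\rho$ are $1/\rho$-Lipschitz and bounded by $R_v+1$. Hence $h(Z^*)$ and $\zeta(Z^*)$ are tame functions of $Z$.

*Pairs.* Write $\zeta=\zeta^{(1)}+\zeta^{(2)}$, with $\zeta^{(1)}=pK_n$. For $j\ne0$, (H3), (A9) and Hölder's inequality give
$$
\mathbb E\zeta^{(1)}(Z_0)\zeta(Z_j)\le Cp\sqrt q\,\phi_n^{(1+\kappa)/2}\le Cq^{1+\kappa/2},\qquad\mathbb E\zeta^{(2)}(Z_0)\zeta^{(2)}(Z_j)\le Cq^{2/r}q^{(1+\kappa)(1-2/r)}.
$$
So $\mathbb E\zeta(Z_0)\zeta(Z_j)\le Cq^{1+\kappa'}$, with $\kappa'=\kappa\min(\frac12,1-\frac2r)$. For $\zeta=K_n$, this bound follows directly from (H3).

*The envelope.* Take $m=\lceil\omega\ell\rceil$ and $\eta=C\{\zeta(Z^*)+q\}/\sqrt{nq}$. This function dominates the summands of $\mathbb G(h)$, and

$$
\mathbb E\eta_0\le\frac C{\sqrt n},\qquad n\mathbb E\eta_0^2\le C,\qquad n\mathbb E\eta_0\eta_j\le Cq^{\kappa'}\ \ (j\ne0),\qquad m\|\eta\|_\infty\le\frac{CmR_v}{\sqrt{nq}}. \tag{A12}
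$$

By (H1), $mq^{\kappa'}=o(1/\ell)$. Hence $(n/m)\mathbb ET^2\le C$.

In cases (b) and (c), and in case (a) when $nq\ge\ell^{12}$, we have $T\le m\|\eta\|_\infty\le C\ell^{-2}$. All of (A2) follows.

It remains to consider case (a) with $nq<\ell^{12}$. There,
$$m\|\eta\|_\infty\le C\omega^2\ell^2/\sqrt{N_n}\le C\sqrt\ell\,(N_n/\ell^3)^{-1/10}=o(\sqrt\ell).$$
Thus $\Lambda\|\eta\|_\infty\to0$ and $e^{\Lambda T}\le n^{o(1)}$. For $1\le i\le m$, the mean value theorem gives
$$T^2e^{\Lambda T}\le C\eta_i^2+n^{o(1)}(T-\eta_i).$$
Multiply by $\eta_i$, sum over $i$, and use (A9) and (A12). This yields
$$
\frac nm\mathbb E[T^3e^{\Lambda T}]\le Cn\mathbb E\eta_0^3+n^{o(1)}mq^{\kappa'}\le\frac C{\sqrt{N_n}}+n^{-\kappa'+o(1)}=o(\ell^{-3/2}).
$$
So $\eta$ is an envelope in all cases, and $\mathbb G(h)$ is admissible for every bounded combination $h$.

*Covariances.* We claim that

$$\mathrm{Cov}(\mathbb G(h),\mathbb G(\tilde h))=\langle h,\tilde h\rangle+o(1/\ell). \tag{A13}$$

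It suffices to treat $h,\tilde h\in\mathcal G_n$, with associated quantities $(\zeta,q)$ and $(\tilde\zeta,\tilde q)$. Lag zero is handled by (A11), and lags greater than $m$ by (A1). For the other lags, by (H1), it is enough to show that

$$\mathbb E\zeta(Z_0)\tilde\zeta(Z_j)\le C\sqrt{q\tilde q}\,\phi_n^c\qquad(j\ne0). \tag{A14}$$

Each of $\zeta/\sqrt q$ and $\tilde\zeta/\sqrt{\tilde q}$ is a sum of at most two terms of the following kind. The term is supported on a set $A=B_n\times(y,\infty)$ with $y\in J\cup\{-\infty\}$, and its $L^r$ norm is at most $C\,\mathbb P(Z\in A)^{1/r-1/2}$.

Such sets are nested. Take two of them, $A_1\subset A_2$, with probabilities $\pi_1\le\pi_2\le\phi_n$, and let $u_1,u_2$ be the corresponding terms. Since $\|u_1\|_2\le C$, Hölder's inequality and (H3) for $A_2$ give
$$
\mathbb Eu_1(Z_0)u_2(Z_j)\le\|u_1\|_2\,\|u_2\|_r\,\mathbb P(Z_0,Z_j\in A_2)^{1/2-1/r}\le C\pi_2^{\kappa(1/2-1/r)}.
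$$
This proves (A14), and hence (A13). Assertions (i)–(iii) now follow from Lemma A2. □

**Proof of Lemma 3.** Put
$$\widehat S(w)=\frac{\sum_iK_n(X_i)\bar H_w(Y_i)}{\sum_iK_n(X_i)},\qquad\text{so that}\qquad\widehat S(w)-S_n(w)=-\frac{\sum_i\psi_w'(Z_i)}{\sum_iK_n(X_i)}.$$
The set $\mathcal V_n^+=\bigcup_{v\in\mathcal V_n}[v-\rho(v)/2,v+\rho(v)/2]$ is a compact interval on which $S_n\ge1/n$. Choose in it a grid of at most $n+2$ points, including the endpoints, whose consecutive values of $S_n$ differ by at most $1/n$.

Apply Lemma 2(i), with $t$ a large multiple of $\sqrt\ell$, and Lemma 2(iv). Outside an event of probability $O(n^{-\tau/2})$, we have

$$
\Big|\frac{\sum_iK_n(X_i)}{n\mathbb EK_n(X)}-1\Big|\le C\sqrt{\frac\ell{n\phi_n}}=o(1/\ell),\qquad|\widehat S(w)-S_n(w)|\le C\sqrt{\frac{S_n(w)\,\ell}{n\phi_n}} \tag{A15}
$$

at all grid points $w$. By monotonicity, the second bound extends to $\mathcal V_n^+$.

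Fix $p\in\mathcal P_n$ and let $v=v_n(p)$. The convex function $\widehat G(w)=w+\widehat\Pi(w)/p$ has right derivative $1-\widehat S(w)/p$. By (A8) and (A15), any minimizer $\hat v$ satisfies $|\hat v-v|\le C\rho\sqrt{\ell/(nq)}$. By convexity,
$$0\le\widehat G(v)-\widehat G(\hat v)\le|\hat v-v|\,|1-\widehat S(v)/p|\le C\rho\ell/(nq).$$
We also have the identity
$$\widehat G(v)-CES_{n,p}=\frac{\sum_i\psi_v(Z_i)}{p\sum_iK_n(X_i)}.$$
Dividing by $\sigma_n(p)\asymp\rho/\sqrt{nq}$ gives, uniformly in $p$,
$$
\frac{\widehat{CES}_p(x)-CES_{n,p}}{\sigma_n(p)}=\frac{n\mathbb EK_n(X)}{\sum_iK_n(X_i)}\cdot\frac1{\sqrt n}\sum_{i=1}^n\gamma_v(Z_i)+O\Big(\frac\ell{\sqrt{N_n}}\Big).
$$
The remainder is $o(\ell^{-1/2})$. The result follows from (A15) and Lemma 2(iv). □

**Proof of Lemma 4.** Put $L=L_n$, $W(s)=\mathbb G(\gamma(s))$ and $V(s)=\mathbb G(\dot\gamma(s))$. The path $W$ is absolutely continuous, with derivative $V$. Fix $\delta\in(0,\frac12)$.

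*Upper bound.* Let $t'=t-\delta/t$, so that $\bar\Phi(t')\sim e^\delta\bar\Phi(t)$. If $W(0)\le t'$ and $\sup W>t$, the path crosses the interval $(t',t]$. In that case
$$\int_0^LV(s)_+\mathbb 1_{t'<W(s)\le t}\,ds\ge\delta/t.$$
Apply Lemma 2(ii) and (iii) at $t'$ and at $t$, with $\mu=0$ and $\varsigma=1$. Uniformly in $s$, the integrand has mean $(e^\delta-1+o(1))\bar\Phi(t)/\sqrt{2\pi}$. Markov's inequality gives
$$\mathbb P(\sup W>t)\le(1+o(1))\bar\Phi(t)\Big\{e^\delta+\frac{Lt}{\sqrt{2\pi}}\cdot\frac{e^\delta-1}\delta\Big\}.$$
The same bound holds for $-W$. Letting $\delta\to0$ proves the upper bound.

*Lower bound.* Put $s_j=j\delta/t$ for $0\le j\le j^*=\lfloor Lt/\delta\rfloor$, and let $\delta'=\delta(1-\delta)/2$. Let $I_j=(-\delta',\delta')$, except that the left endpoint of $I_0$ is $-\infty$ and the right endpoint of $I_{j^*}$ is $+\infty$. Define
$$A_j^\pm=\{\pm W(s_j)>t,\ \pm V(s_j)\in I_j\}.$$
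By Lemma 2(ii) and (iii), for large $n$,

$$
\sum_{j,\pm}\mathbb P(A_j^\pm)=(2+o(1))\bar\Phi(t)\{1+j^*(2\Phi(\delta')-1)\}\ge2(1-C\delta)\bar\Phi(t)\Big(1+\frac{Lt}{\sqrt{2\pi}}\Big). \tag{A16}
$$

We now bound the pairwise intersections. By Lemma 1(ii), there is a constant $\delta_0\in(0,1)$ such that $\|\gamma(s)-\gamma(s')\|_2\ge|s-s'|/2$ whenever $|s-s'|\le\delta_0$. Fix an integer $k_0$ and distinguish three kinds of pairs.

*Equal signs and $0<k-j\le k_0$.* By symmetry, consider the sign $+$. On $A_j^+\cap A_k^+$ we have $V(s_k)-V(s_j)>-\delta(1-\delta)$. On the other hand, Lemma 1 gives $\|\dot\gamma(s_k)-\dot\gamma(s_j)\|_2\to0$ and
$$
t\langle\gamma(s_j),\dot\gamma(s_k)-\dot\gamma(s_j)\rangle=-t\langle\gamma(s_k)-\gamma(s_j),\dot\gamma(s_k)\rangle=-(k-j)\delta+o(1).
$$
By Lemma 2(iii), given $W(s_j)>t$, the difference $V(s_k)-V(s_j)$ equals $-(k-j)\delta+o_{\mathbb P}(1)$. Each such intersection therefore has probability $o(\bar\Phi(t))$.

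*Equal signs, $k-j>k_0$ and $s_k-s_j\le\delta_0$.* Let $h=\{\gamma(s_j)+\gamma(s_k)\}/2$. Then
$$\tfrac34\le\|h\|_2^2\le1-\frac{(k-j)^2\delta^2}{16t^2}.$$
The intersection is contained in $\{|\mathbb G(h)|>t\}$. By Lemma 2(ii), its probability is at most
$$C\bar\Phi(t/\|h\|_2)\le C\bar\Phi(t)e^{-(k-j)^2\delta^2/32}.$$

*All other pairs.* The intersection is contained in $\{\mathbb G(h)>t\}$, where $h=\{\pm\gamma(s_j)\pm\gamma(s_k)\}/2$ with the corresponding signs. We have $\|h\|_2^2\le1-c$. This follows from Lemma 1(iii) when $|s_k-s_j|>\delta_0$. Otherwise the signs are opposite and $\|h\|_2\le\delta_0/2$. By Lemma 2(i), the probability is $O(n^{-c}\bar\Phi(t))$. There are $O(\ell^3)$ such pairs.

The sum over all pairs is therefore at most
$$\bar\Phi(t)\Big\{o(1)+\frac{Lt}\delta\Big(o(1)+C\sum_{k>k_0}e^{-k^2\delta^2/32}\Big)\Big\}.$$
Combine this with (A16) by Bonferroni's inequality. Let first $n\to\infty$, then $k_0\to\infty$, and finally $\delta\to0$. □

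**Proof of Lemma 5.** Under (B1), $\bar F^{x'}(v_0)\ge p/2$ on $B_n$. Hence (H2) gives $f^{x'}\asymp1$ on $J$. Since $S_n(v_0)=p+O(a_n^{\beta_1}+b_n)$, it follows that $v_n(p)\to v_0$. Thus (H5) holds for small $\rho$.

*Smoothing in the response.* Let $\mathbb E_K$ denote expectation with weight $K_n(X)/\mathbb EK_n(X)$. Put
$$G^{x'}(w)=w+p^{-1}\mathbb E[(Y-w)_+\mid X=x'],\qquad G^0=\mathbb E_KG^X.$$
Since $\mathbb EU=0$, we have $w+\Pi_n(w)/p=\mathbb EG^0(w-b_nU)$.

The minimizer of $G^0$ lies within $b_n$ of $v=v_n(p)$. By (A7), $(G^0)''\le C/\rho$ on $J_v$. Taylor's formula at that minimizer gives
$$0\le CES_{n,p}-\min G^0\le Cb_n^2/\rho.$$
It remains to compare $\min G^0$ with $CES_p(x)$.

*(i)* We have
$$\mathbb E_KCES_p(X)\le\min G^0\le\mathbb E_KG^X(v_0).$$
For $x'\in B_n$, the convex function $G^{x'}$ satisfies $(G^{x'})'(v_0)=O(a_n^{\beta_1})$, and $(G^{x'})''\ge c$ on $J$. Therefore $G^{x'}(v_0)-CES_p(x')=O(a_n^{2\beta_1})$. The Hölder condition on $CES_p$ completes the proof.

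*(ii)* The number $\min G^0$ is the ES of a mixture of the conditional laws at points of $B_n$. A quantile of a mixture lies between the infimum and the supremum of the quantiles of its components. By (4) and (B2),
$$|\min G^0-CES_p(x)|\le\frac{Ca_n^\beta}p\int_0^p(1+|CVaR_u(x)|)\,du.$$
By (A8), $1\ge S_n(v-\rho/2)\ge(1+c)p$. Hence $p$ stays away from $1$, and $CVaR_u(x)$ is bounded below for $u\le p$. The right side is therefore at most $Ca_n^\beta(1+|CES_p(x)|)$. □

**Proof of Proposition 1.** By Lemma 5, (H5) holds, and so do (A7) and (A8). Take now $m=\lceil\ell^2\rceil$, $y^*=5\ell$, and
$$\eta=C(K_n+\phi_n)/\sqrt{nm\phi_n}.$$
This is an envelope, because $\mathbb E\eta_0\le C/\sqrt n$, $(n/m)\mathbb ET^2\le nm\,\mathbb E\eta_0^2\le C$, and $m\|\eta\|_\infty\le n^{-\xi/3}$.

The exponential moment gives $\mathbb P(\max_{i\le n}Y_i>y^*)\le Cn^{-4}$ and $\mathbb E(Y-y^*)_+\le Cn^{-5}$. For $v=v_n(p)$, it follows that
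$$|\psi_v(Z^*)|\le C\ell K_n(X),\qquad|\mathbb E\psi_v(Z^*)|\le Cn^{-5}.$$
Also $|\psi_w'|\le K_n$. Tameness is checked as in the proof of Lemma 2.

By (A4) and Lemma A2(i), the following bounds hold a.co., simultaneously for all points $w$ of the grid used in the proof of Lemma 3:
$$
\Big|\sum_i\{K_n(X_i)-\mathbb EK_n(X)\}\Big|+\Big|\sum_i\psi_w'(Z_i)\Big|+\frac1\ell\Big|\sum_i\psi_v(Z_i)\Big|\le C\sqrt{n\phi_n\ell^3}.
$$
The monotonicity and convexity arguments of that proof now give
$$|\widehat{CES}_p(x)-CES_{n,p}|\le\frac{C\ell^{5/2}}{\sqrt{n\phi_n}}+\frac{C\ell^3}{n\phi_n}\quad a.co.$$
The second term is smaller than the first, and Lemma 5(i) bounds the bias. □
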